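# SIGNS GIVEN MAGNITUDES: A SHORT PROOF OF ADAM'S PROGRESS UNDER PERSISTENT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under Gaussian gradient noise of large scale $\sigma$, Adam and RMSprop advance along the true gradient at a rate asymptotic to $C/\sigma$, with explicit positive constants. This is the main theorem of the Ano paper (Anonymous, 2026), where it is proved by differentiating a singular expectation. We give a half-page proof. Adam's denominator depends only on the magnitudes of the gradients, so their signs can be averaged out exactly. The result is a series of nonnegative terms, and one application of dominated convergence gives the limit, its finiteness, and its positivity. The proof covers both optimizers, all admissible decay parameters, and every stabilizer $\varepsilon\ge0$. It also leads to the bounds $\beta_2\le C\le1/\beta_2$. We further reduce the Ano paper's stationarity guarantee to a single potential inequality.

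## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) divides an average of past gradients by the root of an average of their squares. RMSprop (Tieleman & Hinton, 2012) uses the same denominator with only the latest gradient in the numerator. In both methods the numerator and denominator are dependent, which makes the expected update awkward to compute.

Anonymous (2026, Theorem 2.3) finds this expectation in the high-noise limit and uses it to motivate the Ano optimizer. Their proof expands the update in the signal-to-noise ratio. Differentiation turns a bounded ratio into an unbounded one, so the argument needs negative moments of weighted chi-square sums and an integrable envelope valid for all small shifts of the mean. The constants then appear as differences, and further calculations are needed to show that they are positive.

We avoid these steps by conditioning on the gradient magnitudes. This freezes the denominator and leaves a numerator that is linear in the signs. Each sign has conditional mean equal to a hyperbolic tangent, and $\tanh u\sim u$ produces the factor $1/\sigma$.

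**Contributions.**

- **We prove the high-noise theorem by one conditioning step and one limit.** The argument needs no auxiliary lemma, negative moment, or derivative of the denominator (Section 2.1, Appendix B.1).
- **We bound the constants.** They equal those of the Ano paper and lie in $[\beta_2,1/\beta_2]$. Their closeness to each other was previously observed by simulation (Section 2.2).
- **We shorten the stationarity proof.** Theorem 6.1 of the Ano paper follows from a standard potential, with the same hypotheses and rate (Section 3).

## 2 Why Magnitudes Determine Progress

**Notation.** Vector operations are coordinatewise, $\|\cdot\|$ is the Euclidean norm, $\operatorname{sign}(0)=0$, and $0^0=1$. For $j\ge0$, the averaging weights are

$$a_j:=(1-\beta_1)\beta_1^j,\qquad c_j:=(1-\beta_2)\beta_2^j .$$

Each sequence sums to one. We let $z_0,z_1,\dots$ be independent standard Gaussians and set $Q:=\sum_j c_jz_j^2$. Since $\mathbb EQ=1$ and $Q\ge c_0z_0^2$, we have $0<Q<\infty$ almost surely.

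### 2.1 Averaging the Signs Gives the Limit

The model and the stationary convention are those of Anonymous (2026).

**Assumption 2.1 (Persistent Gaussian noise).** The true gradient is $\mu\mathbf 1_d$ for a fixed $\mu\ne0$. The optimizer receives $g_k=\mu\mathbf 1_d+\sigma\xi_k$ for $k\in\mathbb Z$, with all $\xi_{k,i}$ independent standard Gaussians. The parameters $\beta_1,\beta_2\in[0,1)$ satisfy $\beta_1^2<\beta_2$.

For fixed $\eta>0$ and $\varepsilon\ge0$, the stationary Adam update is

$$\Delta x_k=-\eta\,\frac{\sum_{j\ge0}a_jg_{k-j}}{\big(\sum_{j\ge0}c_jg_{k-j}^2\big)^{1/2}+\varepsilon}.$$

RMSprop is the case $\beta_1=0$.

**Definition 2.2 (Signal-aligned progress).** For either optimizer,

$$S_\sigma:=-\frac{\mathbb E\langle\Delta x_k,\mu\mathbf 1_d\rangle}{\eta\,\|\mu\mathbf 1_d\|^2}.$$

**Theorem 2.3 (High-noise progress; Anonymous, 2026, Theorem 2.3).** *Under Assumption 2.1, as $\sigma\to\infty$,*

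$$S_\sigma^{\mathrm{Adam}}=\frac{C_{\mathrm{Adam}}}{\sigma}+o(\sigma^{-1}),\qquad S_\sigma^{\mathrm{RMSprop}}=\frac{C_{\mathrm{RMS}}}{\sigma}+o(\sigma^{-1}),$$

*with the finite, strictly positive constants*

$$C_{\mathrm{Adam}}=\sum_{j\ge0}a_j\,\mathbb E\!\left[\frac{z_j^2}{\sqrt Q}\right],\qquad C_{\mathrm{RMS}}=\mathbb E\!\left[\frac{z_0^2}{\sqrt Q}\right].\tag{1}$$

**Why the proof is short.** Put $t=\mu/\sigma$. A rescaled gradient $Y\sim\mathcal N(t,1)$ has conditional mean $Y\tanh(tY)$ given $|Y|$. Replacing each gradient in the numerator by this conditional mean leaves the expected update unchanged. After the replacement, every term has the sign of $t$ and is of order $t$, so no cancellation remains to be tracked. Appendix B.1 gives the full proof.

### 2.2 Both Constants Are Close to One

The Ano paper writes its constants in a different form. The next proposition reconciles the two forms and bounds them. It is not used to prove Theorem 2.3.

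**Proposition 2.4 (Form and size of the constants).** *Let $Z:=\sum_ja_jz_j$ and $A:=\sum_jc_jz_j$. The constants (1) equal those of Anonymous (2026), namely*

$$C_{\mathrm{Adam}}=\mathbb E\big[Q^{-1/2}-ZAQ^{-3/2}\big],\qquad C_{\mathrm{RMS}}=\mathbb E\big[Q^{-1/2}-z_0AQ^{-3/2}\big].\tag{2}$$

*Both belong to $[\beta_2,1/\beta_2]$.*

At $\beta_2=0.999$, for example, both constants lie between $0.999$ and $1.0011$ for every admissible $\beta_1$.

## 3 Stationarity from One Potential

The Ano paper also analyzes *Scheduled Capped Ano*. Fix $\eta,\varepsilon,V_{\max}>0$ and $\beta_2\in[1/2,1)$, and set

$$\eta_k=\eta(k+2)^{-3/4},\qquad \beta_{1,k}=1-(k+1)^{-1/2}.$$

Start from a fixed $x_0$ with $m_0=v_0=0$. The initial step is then zero, so $x_1=x_0$. For $k\ge1$,

$$
\begin{aligned}
m_k&=\beta_{1,k}m_{k-1}+(1-\beta_{1,k})g_k,\\
v_k&=\operatorname{clip}_{[0,V_{\max}]}\!\big(\beta_2v_{k-1}-(1-\beta_2)\operatorname{sign}(v_{k-1}-g_k^2)\,g_k^2\big),\\
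x_{k+1}&=x_k-\eta_k\,\frac{|g_k|\operatorname{sign}(m_k)}{\sqrt{v_k}+\varepsilon}.
\end{aligned}
$$

Let $\mathcal F_k$ denote the history through $g_k$.

**Theorem 3.1 (Averaged stationarity; Anonymous, 2026, Theorem 6.1).** *Let $f\ge f^\star>-\infty$ have an $L$-Lipschitz gradient. Suppose that $\mathbb E[g_k\mid\mathcal F_{k-1}]=\nabla f(x_k)$ and that each coordinate of $g_k$ has conditional variance at most $\sigma^2$. Then*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x_k)\|^2=O\!\left(\frac{1+\log K}{K^{1/4}}\right).$$

The potential is the objective gap plus the squared momentum error. The contraction of that error pays for the coordinates where the momentum has the wrong sign. Appendix C gives the proof.

## 4 Related Work

**Expected adaptive updates.** Balles & Hennig (2018) separate the roles of sign and variance in Adam. Dereich & Jentzen (2024) study the stationary mean update under the name *Adam vector field*, and Dereich et al. (2025) analyze it for symmetrically distributed data. The only earlier proof of Theorem 2.3 that we know is that of Anonymous (2026).

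**Conditioning on magnitudes.** This is a classical device for self-normalized sums (Efron, 1969). The Ano paper itself uses the conditional law of Gaussian signs, in its Corollary B.6, to compare two accumulators by a coupling. Our contribution is the observation that this law yields the high-noise limit directly. Bounding Adam's update by a geometric series with ratio $\beta_1/\sqrt{\beta_2}$ is standard (see Reddi et al., 2018). Proposition 2.4 uses Gaussian integration by parts (Stein, 1981).

**Momentum tracking.** Kegreisz (2025) gives an earlier rate for Ano under a bounded-gradient assumption. Our proof of Theorem 3.1 assembles known tools. The tracking recursion goes back at least to Wang et al. (2017). Combining such a recursion with a descent inequality follows Cutkosky & Orabona (2019) and, for bounded adaptive step sizes, Guo et al. (2021). Charging a wrong direction to the estimation error appears in Bernstein et al. (2018), Cutkosky & Mehta (2020), and the Ano paper.

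**Positioning.** Table 1 compares the two proofs of Theorem 2.3.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Factor $1/\sigma$ | Differentiate the normalized update | Average the signs |
| Integrability | Negative chi-square moments (Lemma B.1) | A sum of squares dominates each term |
| Passage to the limit | Envelope for noncentral quadratic forms (Lemma B.2) | $\lvert\tanh u\rvert\le\lvert u\rvert$ |
| Positivity | Series expansion and cancellation (Lemmas B.3, B.4) | The integrand is positive |
| Stabilizer $\varepsilon$ | Omitted from the calculation | Included |

Table 1: The ingredients of the two proofs. Lemma numbers refer to the Ano paper.

## 5 Limitations

**The argument uses independence and linearity.** The exact formula is specific to independent Gaussian noise and to a numerator that is linear in the gradients. We do not reprove the Ano paper's separate proposition on the nonlinear Ano-EMA update.

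**The bounds are informative only for $\beta_2$ near one.** Theorem 2.3 holds throughout the stated range, but the interval in Proposition 2.4 widens as $\beta_2$ decreases.

**The cap is still used.** Like the original, Theorem 3.1 does not cover uncapped Ano or constant hyperparameters.

## 6 Conclusion

Given the gradient magnitudes, Adam's update is a linear combination of independent signs, each slightly biased toward the signal. The bias is of order $1/\sigma$ and determines the progress. At leading order, momentum only reweights contributions that all lie in $[\beta_2,1/\beta_2]$.

## REFERENCES

Anonymous. Ano: Adaptive optimization for tracking under noise and drift. Under review at ICLR 2027, 2026.

Lukas Balles and Philipp Hennig. Dissecting Adam: The sign, magnitude and variance of stochastic gradients. In *International Conference on Machine Learning*, 2018.

Jeremy Bernstein, Yu-Xiang Wang, Kamyar Azizzadenesheli, and Animashree Anandkumar. signSGD: Compressed optimisation for non-convex problems. In *International Conference on Machine Learning*, 2018.

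Ashok Cutkosky and Harsh Mehta. Momentum improves normalized SGD. In *International Conference on Machine Learning*, 2020.

Ashok Cutkosky and Francesco Orabona. Momentum-based variance reduction in non-convex SGD. In *Advances in Neural Information Processing Systems 32*, 2019.

Steffen Dereich and Arnulf Jentzen. Convergence rates for the Adam optimizer. *arXiv:2407.21078*, 2024.

Steffen Dereich, Thang Do, Arnulf Jentzen, and Philippe von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. *arXiv:2511.06675*, 2025.

Bradley Efron. Student's t-test under symmetry conditions. *Journal of the American Statistical Association*, 64:1278–1302, 1969.

Zhishuai Guo, Yi Xu, Wotao Yin, Rong Jin, and Tianbao Yang. A novel convergence analysis for algorithms of the Adam family. *arXiv:2112.03459*, 2021.

Adrien Kegreisz. Ano: Faster is better in noisy landscapes. *arXiv:2508.18258*, 2025.

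Diederik P. Kingma and Jimmy Ba. Adam: A method for stochastic optimization. In *International Conference on Learning Representations*, 2015.

Sashank J. Reddi, Satyen Kale, and Sanjiv Kumar. On the convergence of Adam and beyond. In *International Conference on Learning Representations*, 2018.

Charles M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151, 1981.

Tijmen Tieleman and Geoffrey Hinton. Lecture 6.5: RMSprop. Coursera: Neural Networks for Machine Learning, 2012.

Mengdi Wang, Ethan X. Fang, and Han Liu. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 161:419–449, 2017.

## A Appendix Roadmap

Appendix B.1 is the entire proof of the main theorem. Appendix B.2 identifies and bounds the constants. Appendix C proves the stationarity guarantee and can be read independently.

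## B Persistent-Noise Proofs

### B.1 Averaging the Signs: Proof of Theorem 2.3

*Proof.* It suffices to treat Adam, since $\beta_1=0$ gives RMSprop. Take $\sigma\ge|\mu|$ and put

$$t:=\frac\mu\sigma,\qquad Y_j:=z_j+t,\qquad R:=\Big(\sum_jc_jY_j^2\Big)^{1/2}+\frac\varepsilon\sigma .$$

In each coordinate, $(g_{k-j})_{j\ge0}$ has the law of $(\sigma Y_j)_{j\ge0}$. Hence $\sigma S_\sigma=t^{-1}\,\mathbb E\sum_ja_jY_j/R$. We may integrate term by term, because

$$\frac{|Y_j|}{R}\le\frac1{\sqrt{c_j}}\qquad\text{and}\qquad\sum_j\frac{a_j}{\sqrt{c_j}}<\infty,\tag{3}$$

the series being geometric with ratio $\beta_1/\sqrt{\beta_2}<1$.

*Average the signs.* Given $|Y_j|=r$, the variable $Y_j$ equals $\pm r$ with probabilities proportional to $e^{-(\pm r-t)^2/2}$, and hence to $e^{\pm tr}$. Its conditional mean is therefore $r\tanh(tr)=Y_j\tanh(tY_j)$. The $Y_j$ are independent and $R$ depends only on their magnitudes, so conditioning on all the magnitudes gives

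$$\sigma S_\sigma=\sum_ja_j\,\mathbb E\!\left[\frac{Y_j}{R}\cdot\frac{\tanh(tY_j)}{t}\right].\tag{4}$$

*Take the limit.* The triangle inequality in the weighted space $\ell^2(c)$ gives $|R-\sqrt Q|\le|t|+\varepsilon/\sigma$. Thus the $j$th integrand in (4) tends almost surely to $z_j^2/\sqrt Q$ as $\sigma\to\infty$. By (3) and $|\tanh u|\le|u|$, its absolute value is at most $(|z_j|+1)/\sqrt{c_j}$. Again by (3),

$$\sum_j\frac{a_j}{\sqrt{c_j}}\,\mathbb E\big[|z_j|+1\big]<\infty .$$

Dominated convergence, applied jointly to the sum and the expectation, yields

$$\sigma S_\sigma\longrightarrow\sum_ja_j\,\mathbb E\!\left[\frac{z_j^2}{\sqrt Q}\right]<\infty .$$

The limit is positive because $a_0>0$ and every integrand is almost surely positive. □

**Remark B.1 (Bias correction).** For bias-corrected Adam at a fixed step $k\ge1$, started from zero moments, use the weights $a_j/(1-\beta_1^k)$ and $c_j/(1-\beta_2^k)$ for $0\le j<k$. The same proof gives (1) with these weights.

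### B.2 The Constants: Proof of Proposition 2.4

*Proof.* Define

$$w_j:=\mathbb E[z_j^2Q^{-1/2}],\qquad b_j:=c_j\,\mathbb E[z_j^2Q^{-3/2}],\qquad I:=\mathbb E[Q^{-1/2}]=\sum_jb_j .$$

Each $w_j$ is finite, since $z_j^2Q^{-1/2}\le|z_j|/\sqrt{c_j}$.

*Identification.* Fix $j$ and condition on $(z_i)_{i\ne j}$. Then $q:=Q-c_jz_j^2$ is fixed, and it is almost surely positive because $\beta_2>0$. The function $\psi(y)=y(q+c_jy^2)^{-1/2}$ is bounded and has bounded derivative $q(q+c_jy^2)^{-3/2}$. Integration by parts against the Gaussian density gives $\mathbb E[z_j\psi(z_j)]=\mathbb E[\psi'(z_j)]$. Averaging over the remaining variables,

$$w_j=\mathbb E\big[(Q-c_jz_j^2)Q^{-3/2}\big]=\sum_{i\ne j}b_i .$$

It follows that $I\le w_0+w_1<\infty$ and $w_j=I-b_j$. Hence $C_{\mathrm{Adam}}=I-\sum_ja_jb_j$.

Now expand $ZAQ^{-3/2}=\sum_{i,j}a_ic_jz_iz_jQ^{-3/2}$. The $(i,j)$ term has absolute value at most $(a_i/\sqrt{c_i})\sqrt{c_j}\,Q^{-1/2}$, so we may integrate termwise. Terms with $i\ne j$ are odd in $z_i$ and have mean zero. Thus $\mathbb E[ZAQ^{-3/2}]=\sum_ja_jb_j$, which proves (2) for Adam. Setting $\beta_1=0$ gives the RMSprop formula.

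*Bounds.* Since $c_j\le1-\beta_2$,

$$1\ge\mathbb E\sqrt Q=\sum_jc_jw_j=I-\sum_jc_jb_j\ge\beta_2I .$$

Therefore $w_j\le I\le1/\beta_2$. In the other direction, Jensen's inequality under the probability measure $z_j^2\,d\mathbb P$ gives

$$w_j\ge\big(\mathbb E[z_j^2Q]\big)^{-1/2}=(1+2c_j)^{-1/2}\ge1-c_j\ge\beta_2 .$$

Both constants in (1) are convex combinations of the $w_j$, so they satisfy the same bounds. □

## C Stationarity Proof

*Proof of Theorem 3.1.* Write

$$h_k:=\nabla f(x_k),\qquad e_k:=m_k-h_k,\qquad p_k:=\frac{\eta_k|g_k|}{\sqrt{v_k}+\varepsilon},\qquad\alpha_k:=\frac1{\sqrt{k+2}},$$

and set

$$D:=\sqrt{V_{\max}}+\varepsilon,\qquad G_k:=\mathbb E\|h_k\|^2,\qquad\Phi_k:=\mathbb E\big[f(x_k)-f^\star+\|e_k\|^2\big]\ge0 .$$

For $k\ge1$, the update rule and the noise assumptions give

$$\frac{\eta_k|g_k|}{D}\le p_k\le\frac{\eta_k|g_k|}{\varepsilon},\qquad\|x_{k+1}-x_k\|\le\|p_k\|,\qquad\mathbb E\|g_k\|^2\le G_k+d\sigma^2.\tag{5}$$

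As $\nabla f$ grows at most linearly, induction shows that $x_k$, $g_k$, and $m_k$ are square integrable. As $f$ grows at most quadratically, all $G_k$ and $\Phi_k$ are finite.

*Descent.* For real $h$ and $m$,

$$h\operatorname{sign}(m)\ge|m|-|m-h|\ge|h|-2|m-h| .$$

Combining this with smoothness and (5),

$$
\begin{aligned}
f(x_{k+1})-f(x_k)&\le-\langle p_k,|h_k|\rangle+2\|p_k\|\,\|e_k\|+\frac L2\|p_k\|^2\\
&\le-\frac{\eta_k}{D}\langle g_k,h_k\rangle+\alpha_k\|e_k\|^2+\Big(\frac1{\alpha_k}+\frac L2\Big)\|p_k\|^2 .
\end{aligned}\tag{6}
$$

*Tracking.* Since $\beta_{1,k+1}=1-\alpha_k$,

$$e_{k+1}=(1-\alpha_k)(e_k+h_k-h_{k+1})+\alpha_k(g_{k+1}-h_{k+1}).$$

The first term is $\mathcal F_k$-measurable and the second has conditional mean zero. For $0<\alpha\le1$, convexity gives $\|(1-\alpha)(e+\delta)\|^2\le(1-\alpha)\|e\|^2+\|\delta\|^2/\alpha$. With $\|h_k-h_{k+1}\|\le L\|p_k\|$, we obtain

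$$\mathbb E\|e_{k+1}\|^2\le(1-\alpha_k)\,\mathbb E\|e_k\|^2+\frac{L^2}{\alpha_k}\mathbb E\|p_k\|^2+\alpha_k^2d\sigma^2.\tag{7}$$

*Summation.* Add (7) to the expectation of (6). The terms $\pm\alpha_k\mathbb E\|e_k\|^2$ cancel, and $\mathbb E\langle g_k,h_k\rangle=G_k$. By (5) and $\eta_k^2/\alpha_k=\eta^2/(k+2)$,

$$\Phi_{k+1}\le\Phi_k-\frac{\eta_k}{D}G_k+\frac{B\,(G_k+d\sigma^2)}{k+2},\qquad B:=1+\frac{(1+L)^2\eta^2}{\varepsilon^2}.\tag{8}$$

Choose $k_0\ge1$ with $(k_0+2)^{1/4}\ge2BD/\eta$, so that $B/(k+2)\le\eta_k/(2D)$ for all $k\ge k_0$. Sum (8) over $k_0\le k<K$, using $\Phi_K\ge0$ and $\eta_k\ge\eta(K+1)^{-3/4}$:

$$\sum_{k=k_0}^{K-1}G_k\le\frac{2D(K+1)^{3/4}}{\eta}\Big(\Phi_{k_0}+Bd\sigma^2\log(K+1)\Big).$$

The terms with $k<k_0$ have a finite sum independent of $K$. Adding them and dividing by $K$ proves the theorem. □
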